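\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{infthm}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\FS}{F_{\mathrm{Stab}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}

\title{Stabilizer testing with single-qubit measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that $O(n\log n+1/\epsilon)$ copies and single-qubit Pauli measurements suffice to decide, in polynomial time, whether an unknown $n$-qubit state is a stabilizer state or is $\epsilon$-far from all of them. Earlier single-copy testers either apply general $n$-qubit Clifford circuits or use order $n^2$ copies. If $g$ two-qubit gates are allowed per copy, our bound becomes $O(n\log\frac{2n}{g+1}+1/\epsilon)$. In particular, the optimal single-copy complexity $\Theta(n+1/\epsilon)$ is reached with $\gamma n$ gates for any constant $\gamma>0$. The tester does not learn the state. It discards qubits at random once they have appeared in an observed stabilizer, and we prove that this process exposes any fixed Pauli error with constant probability.

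We also determine the number of measurement settings that a tester with $g$ two-qubit Clifford gates needs: it is $\Theta(\log\frac{2n}{g+1})$. The lower bound hides one maximally mixed qubit among the qubits of a random stabilizer state.
\end{abstract}

\tableofcontents

\section{Introduction}
Stabilizer states underlie quantum error correction and mark the boundary of an important classically simulable regime. Stabilizer testing asks whether a source produces such a state, when we are not told which one to expect. Distance is measured by the stabilizer fidelity $\FS(\rho)=\max_S\bra{S}\rho\ket{S}$, where $S$ ranges over pure stabilizer states.

\begin{definition}[Stabilizer testing]
A tester receives copies of an $n$-qubit state $\rho$, which may be mixed. With probability at least $2/3$, it must accept if $\FS(\rho)=1$ and reject if $\FS(\rho)\le 1-\epsilon$.
\end{definition}

Joint measurements on two copies solve this problem at a cost independent of $n$ \cite{GNW21}. Hinsche and Helsen \cite{HH25} asked what happens when copies must be measured one at a time. They gave a tester using $O(n/\epsilon^2)$ copies and proved a lower bound of $\Omega(\sqrt n)$. Arunachalam and Schatzki \cite{AS26} improved these bounds to $O(n/\epsilon)$ and $\Omega(n)$. Bittel, Eisert, Gong, Mele and Schatzki \cite{BEG26} then showed that the single-copy complexity is $\Theta(n+1/\epsilon)$ for $\epsilon\le 1/5$.

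These testers avoid entangling different copies, but they use a great deal of entanglement within each copy. A two-copy Bell measurement takes $n$ two-qubit gates, whereas all three single-copy testers apply general Clifford circuits, which take nearly $n^2$. If entangling gates are forbidden altogether, the best bound we know of is $O(n^2+1/\epsilon)$. It comes from learning a candidate state \cite{ABDY23} and then verifying it \cite{FL11,PLM18}.

\subsection{Results}
We show that all entangling gates can be removed at the price of one logarithmic factor.

\begin{infthm}[Upper bound]
Stabilizer testing is possible in polynomial time with $O(n\log n+1/\epsilon)$ copies and only single-qubit Pauli measurements. With $g<n$ CNOT gates per copy, $O(n\log\frac{2n}{g+1}+1/\epsilon)$ copies suffice.
\end{infthm}

At $g=0$ this is within a factor $O(\log n)$ of the optimum over all single-copy measurements, and it attains that optimum when $\epsilon\le 1/(n\log n)$. At $g=\gamma n$ it is optimal for every $\epsilon\le1/5$, and uses $O(1)$ rounds of adaptivity in place of the $\Theta(n)$ rounds of \cite{BEG26}. We also give a tolerant version that is sample-efficient, though not time-efficient.

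Our second result concerns the number of different bases, or \emph{settings}, in which the state is measured.

\begin{infthm}[Optimal number of settings]
With $g$ two-qubit Clifford gates per copy, $\Theta(\log\frac{2n}{g+1})$ adaptively chosen settings are necessary and sufficient. In particular, the optimal number of Pauli settings is $\Theta(\log n)$.
\end{infthm}

The lower bound holds however many copies are measured in each setting. It does not show that the logarithm in the number of \emph{copies} is necessary, and we leave that question open.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Copies} & \textbf{Entangling operations per copy}\\\hline
Hinsche and Helsen \cite{HH25} & $O(n/\epsilon^2)$ & random Clifford circuit\\\hline
Arunachalam and Schatzki \cite{AS26} & $O(n/\epsilon)$ & random Clifford circuit\\\hline
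Bittel et al.\ \cite{BEG26} & $\Theta(n+1/\epsilon)$ & Clifford circuit of $O(n^2)$ gates\\\hline
Learn and verify \cite{ABDY23,PLM18} & $O(n^2+1/\epsilon)$ & none\\\hline
\emph{This work} & $O(n\log n+1/\epsilon)$ & none\\\hline
\emph{This work} & $\Theta(n+1/\epsilon)$ & $\gamma n$ CNOT gates, any fixed $\gamma>0$\\\hline
\end{tabular}
\caption{Single-copy stabilizer testers.}
\end{table}

\subsection{Technical overview}
\paragraph{Upper bound:}
As in \cite{HH25}, we measure $O(n)$ copies in one basis and look for parities of the outcome that never change. This reveals the stabilizers that are diagonal in that basis. A Pauli basis typically reveals only $O(1)$ stabilizers of a random stabilizer state, so we cannot afford to find $n$ generators. Nor can we compare the number of stabilizers found with a universal value, as \cite{HH25} does, because for Pauli bases its distribution depends on the state.

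One computational basis setting tells us how to turn a stabilizer state into a graph state by single-qubit gates. We then keep a set $W$ of active qubits, initially all of them, and repeat two steps:
\begin{enumerate}[itemsep=0pt]
\item Measure a random subset of $W$ in $X$ or $Y$, and all other qubits in $Z$.
\item For each qubit on which an observed stabilizer acts as $X$ or $Y$, remove it from $W$ with probability $1/2$.
\end{enumerate}
For every graph state, a constant fraction of $W$ is removed in expectation, so $O(\log n)$ rounds suffice. For soundness, fix an error $Z^e$. If just one qubit of $\supp e$ is active, it can be removed only after we find a stabilizer that anticommutes with $Z^e$. The error therefore escapes only if its last two or more active qubits leave together. The coins make this happen with probability at most $1/2$ over the whole run, however long the run is. So the few stabilizers that we find catch most of the error weight of the state, and $O(1/\epsilon)$ further copies suffice to check them.

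\paragraph{Lower bound:}
We compare a random stabilizer state with one in which an unknown qubit $v$ is maximally mixed. Each stabilizer found clears about half of the remaining candidates for $v$, which suggests that $\Omega(\log n)$ settings are needed. The difficulty is that the \emph{absence} of stabilizers in a basis is also informative. This is exactly the information used in \cite{HH25}. We control it by a switching argument with quadratic forms over $\F$, which shows that the Pauli operator measured on $v$ hardly affects the probability of a transcript.

\subsection{Related work}
\paragraph{Single-copy testing:}
The closest works are \cite{HH25,AS26,BEG26}, discussed above. Reading stabilizers from differences of outcomes is the computational difference sampling of \cite{GIKL25}. Our only entangling step looks for a stabilizer with a prescribed $X$-part. This is the task of the hidden shift subroutine of \cite{AS26}, and the same change of basis drives the learner of \cite{BEG26}. With general Clifford circuits, \cite{BEG26} also gives an optimal polynomial-time tolerant tester in the high-fidelity regime.

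\paragraph{Local and shallow measurements:}
Single-qubit measurements learn any stabilizer state from $O(n^2)$ copies \cite{ABDY23}, and sparse graph states from fewer \cite{OT22,DF26}. A known stabilizer state can be verified by measuring random stabilizers \cite{FL11,PLM18}, which is how our tester ends. A self-guided protocol for estimating $\FS$ from Pauli measurements is proposed in \cite{TGP26}. Shallow circuits for learning stabilizer groups are studied in \cite{CK26,COK26}.

\paragraph{Graph states:}
We use the standard reduction of stabilizer states to graph form \cite{AG04,VDD04} and the description of the stabilizers visible in a Pauli basis as a matrix kernel, see \cite{DHZ20}. The way this kernel changes when one qubit changes basis is familiar from the theory of isotropic systems \cite{Bou87}. We include proofs of the forms we need.

\subsection{Open problems}
\begin{enumerate}[itemsep=0pt]
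\item \textbf{Copies without entangling gates:} At constant $\epsilon$, the complexity of Pauli testing lies between $\Omega(n)$ and $O(n\log n)$. We expect the upper bound to be tight.
\item \textbf{Efficient tolerance:} Our tolerant tester finds noisy parities by exhaustive search. Can a Pauli tester tolerate constant infidelity in polynomial time?
\item \textbf{Rounds:} Some adaptivity is necessary (Section~\ref{sec:nonadaptive}). Do $O(1)$ rounds of Pauli measurements allow a nearly linear number of copies?
\end{enumerate}

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$. Logarithms are to base two, and $n\ge2$.

\subsection{Pauli operators and Lagrangian subspaces}
A vector $x=(a,b)\in\F^{2n}$ labels the Pauli operator $P_x=i^{a\cdot b}X^aZ^b$, and we call $a$ its \emph{$X$-part}. Two Pauli operators commute exactly when the symplectic product $[(a,b),(a',b')]=a\cdot b'+a'\cdot b$ vanishes. The symbol $\perp$ always refers to this product. A subspace $K$ is \emph{isotropic} if $K\subseteq K^\perp$ and \emph{Lagrangian} if $K=K^\perp$. One Lagrangian is $\cZ=\{0\}\times\F^n$. The unsigned stabilizers of a stabilizer state $\ket S$ form a Lagrangian $L_S$.

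\begin{fact}[see \cite{Tay92}]\label{fact:symp}
Let $K\subseteq\F^{2n}$ be isotropic of dimension $d$. Then $K^\perp/K$ is a symplectic space of dimension $2(n-d)$, and $(B\cap K^\perp)+K$ is Lagrangian for every Lagrangian $B$. A uniformly random Lagrangian $L$ contains $K$ with probability
\[
w_n(d):=\prod_{i=0}^{d-1}\frac1{2^{n-i}+1}.
\]
Conditioned on this event, $L/K$ is a uniformly random Lagrangian of $K^\perp/K$.
\end{fact}

For $d<n$, telescoping gives
\begin{equation}\label{eq:ratio}
w_{n-1}(d)=\frac{2^n+1}{2^{n-d}+1}\,w_n(d)\le 2^dw_n(d).
\end{equation}

If $P_x$ and $P_y$ anticommute, then $\tr(\rho P_x)^2+\tr(\rho P_y)^2\le1$, because $\cos\theta\,P_x+\sin\theta\,P_y$ squares to the identity. As in \cite{GNW21}, we can therefore fix, for each state $\rho$, a Lagrangian
\[
L_\rho\supseteq\{x:\tr(\rho P_x)^2>1/2\}.
\]

\subsection{Measurement settings and queries}
A \emph{$g$-gate setting} is a Clifford circuit on the $n$ qubits of one copy, with at most $g$ two-qubit gates, followed by a computational basis measurement. It jointly measures the Pauli operators in some Lagrangian $B$, and we identify the setting with $B$. A $0$-gate setting measures each qubit in $X$, $Y$ or $Z$. The setting for a copy may depend on the outcomes of earlier copies.

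To \emph{query} $B$, we measure $\kappa$ fresh copies in this setting and compute a subspace of $B$, called the \emph{answer}, together with signed generators. We use two rules.
\begin{itemize}[itemsep=0pt]
\item An \emph{exact query} returns all $x\in B$ for which $P_x$ had the same value on every copy, with that value as the sign. These vectors form a subspace, which Gaussian elimination finds in time $O(\kappa n^2)$.
\item A \emph{robust query} takes as generators all $x\in B$ for which the empirical mean of $P_x$ has absolute value at least $0.76$, with the sign of that mean.
\end{itemize}

\begin{lemma}[Accuracy of queries]\label{lem:query}
For some $\kappa=O(n+\log(1/\delta))$, the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For any $\rho$ and either rule, the answer lies in $L_\rho$.
\item If the query is exact and $\rho=\ket S\!\bra S$, or it is robust and $\bra S\rho\ket S\ge0.9$, then the answer is $L_S\cap B$ with the signs of $\ket S$.
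\end{enumerate}
\end{lemma}
\begin{proof}
If $x\notin L_\rho$, each value of $P_x$ has probability at most $(1+2^{-1/2})/2<0.86$. So an exact query violates (i) with probability at most $2^n\,0.86^{\kappa-1}$. For a robust query, Hoeffding's inequality and a union bound put all $2^n$ empirical means within $0.04$ of their expectations. Then (i) holds because $0.72>2^{-1/2}$.

In (ii), every signed stabilizer of $\ket S$ has expectation $1$ in the exact case and at least $0.8$ in the robust case. Thus $L_\rho=L_S$, and every element of $L_S\cap B$ is returned with its correct sign.
\end{proof}

\section{Stabilizer testing with few or no entangling gates}\label{sec:upper}
Throughout, $0\le g<n$ is an integer and $\ell:=\log\frac{2n}{g+1}\ge1$. The goal of this section is the following theorem.

\begin{theorem}[Upper bound]\label{thm:upper}
There are single-copy algorithms that use only $g$-gate settings and have the following guarantees for all $n$-qubit states, pure or mixed.
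\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Stabilizer testing is possible with $O(n\ell+1/\epsilon)$ copies, $O(\ell)$ rounds of adaptivity and time $O(n^3\ell+n^2/\epsilon)$.
\item Stabilizer testing is possible with $O(\ell)$ distinct settings and $O((n+1/\epsilon)\ell)$ copies.
\item Let $0\le\epsilon_1\le1/10$, $\epsilon_1<\epsilon_2<1$ and $\Delta=\epsilon_2-\epsilon_1$. Then $\FS(\rho)\ge1-\epsilon_1$ can be distinguished from $\FS(\rho)\le1-\epsilon_2$, with probability at least $2/3$, using $O\big(n\ell\log(2\epsilon_2/\Delta)+\epsilon_2/\Delta^2\big)$ copies.
\end{enumerate}
\end{theorem}

Section~\ref{sec:procedure} defines the peeling procedure. Section~\ref{sec:complete} shows that it finishes quickly on stabilizer states, and Section~\ref{sec:sound} shows that it exposes every fixed error. Section~\ref{sec:fidelity} turns this into a bound on the stabilizer fidelity and proves the theorem.

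\subsection{The peeling procedure}\label{sec:procedure}
One \emph{run} consists of three steps.
\begin{enumerate}
\item \textbf{Change of frame.} Query $\cZ$ and write the answer as $\{0\}\times C$. Choose $J\subseteq[n]$ such that the restriction map $C\to\F^J$ is a bijection. For the rest of the run, apply Hadamard gates to the qubits in $J$ of every copy. Steps 2 and 3 are described in this new frame, and their answers are translated back at the end.
\item \textbf{Peeling.} Set $W=[n]$. While $|W|>g+1$, do the following.
\begin{enumerate}[itemsep=0pt]
\item Draw $j$ uniformly from $\{1,\dots,|W|\}$ and a uniformly random $j$-element set $T\subseteq W$.
\item Assign $X$ or $Y$ to each qubit in $T$, independently and uniformly, and assign $Z$ to all other qubits. Query this setting.
\item Let $U\subseteq T$ be the union of the supports of the $X$-parts in the answer. Remove each qubit of $U$ from $W$ independently with probability $1/2$.
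\end{enumerate}
\item \textbf{Last qubits.} If $W=\emptyset$, the run \emph{succeeds}. Otherwise draw a uniformly random nonzero $a\in\F^n$ supported on $W$. Query the two Lagrangians other than $\cZ$ that contain $\{(0,b):a\cdot b=0\}$. The run succeeds if one of the answers contains a vector with $X$-part $a$, and \emph{fails} otherwise.
\end{enumerate}

Only Step 3 can use two-qubit gates. A tree of $|\supp a|-1\le g$ CNOT gates maps $X^a$ to $X_v$ for a single qubit $v$. It preserves $\cZ$, and so it maps $\{(0,b):a\cdot b=0\}$ to $\{(0,b):b_v=0\}$. The two settings are then obtained by measuring $v$ in $X$ or in $Y$, and all other qubits in $Z$. Every vector with $X$-part $a$ belongs to one of them.

\subsection{Peeling a stabilizer state}\label{sec:complete}
In this subsection we suppose that each query $B$ is answered by $L\cap B$, for a fixed Lagrangian $L$.

\begin{lemma}[Graph form]\label{lem:graph}
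In the frame chosen in Step 1, $L=\{(a,Aa):a\in\F^n\}$ for a symmetric matrix $A$.
\end{lemma}
\begin{proof}
A vector of $L\cap\cZ$ in the new frame is, in the old frame, a vector $(a,b)\in L$ with $\supp a\subseteq J$ and $b|_J=0$. It is orthogonal to $\{0\}\times C$. Since $C$ maps onto $\F^J$, this forces $a=0$. Then $b\in C$ and $b|_J=0$, so $b=0$. Hence $L\cap\cZ=0$ in the new frame, and $L$ is the graph of a linear map. This map is symmetric because $L$ is isotropic.
\end{proof}

\begin{lemma}[Progress in one round]\label{lem:progress}
For every symmetric $A$ and every $W$, a peeling round has $\Ex|U|\ge|W|/9$.
\end{lemma}
\begin{proof}
Let $m=|W|$. Order $W$ uniformly at random, and add an independent uniform bit to each diagonal entry of $A$, with $0$ standing for $X$ and $1$ for $Y$. Let $A_j$ be the resulting principal submatrix on the first $j$ qubits, and let $\nu_j=\dim\ker A_j$, with $\nu_0=0$. If $T$ consists of these $j$ qubits, the $X$-parts in the answer are exactly the vectors of $\ker A_j$, extended by zeros.

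Let $p_j$ be the probability that some vector of $\ker A_j$ has last coordinate $1$. By symmetry among the $j$ qubits,
\[
\Ex|U|=\frac1m\sum_{j=1}^m j\,p_j .
\]
Write $A_j=\left(\begin{smallmatrix}A_{j-1}&u\\u^T&\alpha\end{smallmatrix}\right)$, where $\alpha$ is a uniform bit independent of the other entries. There are two cases.
\begin{itemize}[itemsep=0pt]
\item If $u$ is not in the image of $A_{j-1}$, no kernel vector has last coordinate $1$. Since $A_{j-1}$ is symmetric, $u$ has nonzero dot product with some vector of $\ker A_{j-1}$. Thus $\nu_j=\nu_{j-1}-1$.
\item If $u=A_{j-1}z$, then $A_j$ is congruent to $A_{j-1}\oplus(\alpha+z\cdot u)$. With probability $1/2$ we have $\alpha=z\cdot u$, and then $(z,1)\in\ker A_j$ and $\nu_j=\nu_{j-1}+1$. Otherwise $\ker A_j=\ker A_{j-1}\times\{0\}$.
\end{itemize}
The second case therefore has probability $2p_j$. It follows that $p_j\le1/2$ and $\Ex[\nu_j-\nu_{j-1}]=3p_j-1$. Summing over $j$ and using $\nu_m\ge0$ gives $\sum_jp_j\ge m/3$.

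The step function $t\mapsto p_{\lceil t\rceil}$ on $(0,m]$ thus has height at most $1/2$ and integral at least $m/3$. Its first moment is smallest when this mass lies as far left as possible, so
\[
\sum_{j=1}^m j\,p_j\ge\int_0^m t\,p_{\lceil t\rceil}\,dt\ge\int_0^{2m/3}\frac t2\,dt=\frac{m^2}9.\qedhere
\]
\end{proof}

\begin{proposition}[Completeness]\label{prop:complete}
If each query $B$ is answered by $L\cap B$, a run succeeds with probability one and makes at most $22\ell$ queries in expectation.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:progress}, each round multiplies the expected size of $W$ by at most $17/18$. The probability of more than $t$ rounds is therefore at most $(17/18)^t\,n/(g+1)$. Summing the minimum of this bound and $1$ over $t\ge0$ gives at most $18\ln\frac n{g+1}+19$ expected rounds. Steps 1 and 3 add at most three queries. Step 3 succeeds because $(a,Aa)\in L$.
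\end{proof}

\subsection{Peeling an arbitrary state}\label{sec:sound}
We now make no assumption on the answers, except that they are subspaces of the queried settings and do not depend on future coins of the algorithm.

\begin{proposition}[Every error is exposed]\label{prop:expose}
Fix a Lagrangian $L$ and a vector $y\notin L$. The probability that a run succeeds and all its answers lie in $L\cap y^\perp$ is at most $3/4$.
\end{proposition}
\begin{proof}
Condition on Step 1 and work in the new frame. We first find $e\ne0$ such that
\begin{equation}\label{eq:e}
a\cdot e=0\quad\text{for all }(a,b)\in L\cap y^\perp .
\end{equation}
If $L\cap\cZ\neq0$, take any nonzero $(0,e)\in L$. Otherwise $\F^{2n}=L\oplus\cZ$, and we take $(0,e)\in y+L$.

Say that $e$ has been \emph{detected} once an answer contains a vector $(a,b)$ with $a\cdot e=1$. By \eqref{eq:e}, it suffices to bound the probability of success without detection. Define
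\[
\phi(0)=0,\qquad \phi(s)=\frac{2^{s-1}}{2^s-1}\quad(s\ge1).
\]
On the positive integers, $\phi$ decreases from $1$ towards $1/2$. Between peeling rounds, let $\Phi=1$ if $e$ has been detected, and otherwise let $\Phi=\phi(s)$ with $s=|W\cap\supp e|$. We claim that $\Phi$ is a submartingale.

Condition on the answer in a round, so that only the removal coins remain random. The claim is clear if $e$ has been detected by now or if $s=0$. If some qubit of $W\cap\supp e$ is outside $U$, then $s$ stays positive and $\Phi$ cannot decrease. In the remaining case all $s$ qubits lie in $U$. Here $s\ge2$: the $X$-parts in the answer are supported on $W$, so $s=1$ would imply detection. With probability $2^{-s}$ none of the $s$ qubits is removed, and with probability $1-2^{1-s}$ some but not all are removed. The new value of $\Phi$ thus has expectation at least
\[
2^{-s}\phi(s)+(1-2^{1-s})\phi(s-1)=2^{-s}\phi(s)+\tfrac12=\phi(s).
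\]
This proves the claim.

Since $0\le\Phi\le1$ and initially $\Phi\ge1/2$, optional stopping shows that $\Phi$ reaches $0$ with probability $p\le1/2$. If peeling ends without detection and without reaching $0$, then $W$ still meets $\supp e$. The vector drawn in Step 3 then has $a\cdot e=1$ with probability at least $1/2$, in which case the run fails or detects $e$. Success without detection has probability at most $p+(1-p)/2\le3/4$.
\end{proof}

\subsection{From exposed errors to stabilizer fidelity}\label{sec:fidelity}
Perform $r$ independent runs, and let $K$ be the span of all answers. Choose a basis of $K$ among the returned generators and keep their signs. If $K$ is isotropic, let $\Pi$ project onto the joint $+1$ eigenspace of these signed operators. Let $\cG$ be the event that all runs succeed and $K\subseteq L_\rho$.

The rank of $\Pi$ may be exponentially large. The next lemma shows that $\tr(\rho\Pi)$ can nevertheless stand in for the stabilizer fidelity.

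\begin{lemma}\label{lem:fidelity}
Suppose $\FS(\rho)\le1-\epsilon$ with $0<\epsilon\le1/5$, and let $0<\theta\le1$. Then
\[
\Pr\big[\cG\text{ and }1-\tr(\rho\Pi)<(1-\theta)\epsilon\big]\le\frac5\theta\Big(\frac34\Big)^r.
\]
\end{lemma}
\begin{proof}
Put $L=L_\rho$ and $\eta=(3/4)^r$. The joint eigenbasis of $L$ consists of stabilizer states $\ket{S_y}=P_y\ket{S_0}$, indexed by $y\in\F^{2n}/L$. Let $\mu(y)=\bra{S_y}\rho\ket{S_y}$, and choose $S_0$ so that $\mu(0)$ is the largest value of $\mu$. Then $\mu(0)\le1-\epsilon$. On $\cG$, the number $\tr(\rho\Pi)$ is the $\mu$-weight of a coset of $K^\perp/L$. In the event we are bounding, this weight exceeds $4/5$. By Proposition~\ref{prop:expose},
\begin{equation}\label{eq:miss}
\Pr[\cG\text{ and }y\in K^\perp/L]\le\eta\qquad\text{for every }y\ne0.
\end{equation}

Suppose first that $\mu(0)\ge1/2$. Then the coset contains $0$, and the event implies
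\[
\sum_{y\ne0}\mu(y)\,\mathbf 1[\cG,\ y\in K^\perp/L]=(1-\mu(0))-(1-\tr(\rho\Pi))>\theta(1-\mu(0)).
\]
By \eqref{eq:miss}, the sum has expectation at most $\eta(1-\mu(0))$. Markov's inequality gives the bound $\eta/\theta$.

If instead $\mu(0)<1/2$, the event implies
\[
\sum_{y\ne y'}\mu(y)\mu(y')\,\mathbf 1[\cG,\ y+y'\in K^\perp/L]\ge\tr(\rho\Pi)\big(\tr(\rho\Pi)-\tfrac12\big)>\tfrac15.
\]
This sum has expectation at most $\eta$, which gives the bound $5\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We treat (a) and (c) together. For (a), use exact queries and set $\epsilon_1=0$, $\epsilon_2=\epsilon$. For (c), use robust queries. Replacing $\epsilon_2$ by $\min\{\epsilon_2,1/5\}$ affects the claimed bounds only by constants, so assume $\epsilon_2\le1/5$. Set $\theta=\Delta/(2\epsilon_2)$. Let $r$ be the least integer with $(3/4)^r\le\theta/100$, and let $k=\lceil440r\ell\rceil$.

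The tester performs $r$ runs, with $\delta=1/(20k)$ in Lemma~\ref{lem:query}. It rejects if a run fails, if the runs would need more than $k$ queries, or if $K$ is not isotropic. Otherwise it measures $O(\epsilon_2/\Delta^2)$ fresh copies, each with a uniformly random element of the group generated by the signed basis of $K$. Each of these is one Pauli string, so single-qubit measurements suffice. The group averages to $\Pi$, and hence the outcome $-1$ has probability $(1-\tr(\rho\Pi))/2$. By the Chernoff bound, the observed frequency distinguishes
\[
1-\tr(\rho\Pi)\le\epsilon_1\qquad\text{from}\qquad1-\tr(\rho\Pi)\ge\epsilon_1+\Delta/2=(1-\theta)\epsilon_2
\]
with error at most $1/20$. The tester accepts in the first case.

Suppose $\bra S\rho\ket S\ge1-\epsilon_1$. Except with probability $1/20$, the execution agrees with one in which every answer is $L_S\cap B$, correctly signed. By Proposition~\ref{prop:complete} and Markov's inequality, the latter exceeds $k$ queries with probability at most $1/20$. It yields $\Pi\succeq\ket S\!\bra S$, so the tester accepts with probability at least $17/20$.

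Suppose $\FS(\rho)\le1-\epsilon_2$. Acceptance requires an answer outside $L_\rho$, or the event of Lemma~\ref{lem:fidelity}, or an error in the final estimate. Each has probability at most $1/20$.

The number of copies is $O(k(n+\log k)+\epsilon_2/\Delta^2)$, where $r=O(\log(2\epsilon_2/\Delta))$. The term $k\log k$ is $O(kn)$ if $\log r\le n$. Otherwise $\ell\le r$, and it is $O(r^3)=O(\epsilon_2/\Delta^2)$. This proves (c). In (a) we have $r=O(1)$ and $k=O(\ell)$. Each query is one round and takes time $O(n^3)$. The final measurements form one more round and take time $O(n^2)$ each.

For (b), change only the final stage of (a). Measure $O(1/\epsilon)$ fresh copies in each setting already queried, and reject if a basis element found in that setting ever shows the wrong sign. Completeness is unaffected. Write $\Pi=\prod_i\Pi_i$, where $\Pi_i$ collects the basis elements found in query $i$. These projectors commute, so $1-\tr(\rho\Pi)\ge\epsilon/2$ implies $\sum_i(1-\tr(\rho\Pi_i))\ge\epsilon/2$. With $t$ copies per setting, the check is then passed with probability $\prod_i\tr(\rho\Pi_i)^t\le e^{-t\epsilon/2}$.
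\end{proof}

\section{Lower bound on the number of settings}
We now show that the number of settings in Theorem~\ref{thm:upper}(b) is optimal.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\epsilon\le1/2$. Any adaptive stabilizer tester with $g$-gate settings needs $\Omega(\log\frac{2n}{g+1})$ distinct settings, regardless of the number of copies. If $g\le n^{1-\gamma}$ for a constant $\gamma>0$ and the tester uses $\mathrm{poly}(n)$ copies, then $\Omega(\log n)$ settings are needed even when the input is promised to be pure.
\end{theorem}

Section~\ref{sec:reduction} reduces the theorem to a statement about random subspaces. Section~\ref{sec:transcripts} proves that statement from a comparison lemma, which is established in Section~\ref{sec:switching}. Section~\ref{sec:nonadaptive} treats non-adaptive testers.

\subsection{Reduction to detecting a hidden qubit}\label{sec:reduction}
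A Lagrangian $B$ is \emph{split at $v$} if it contains a single-qubit Pauli operator $\sigma_v$ on qubit $v$. We call $\sigma\in\{X,Y,Z\}$ its \emph{letter} at $v$. In this case $B=\langle\sigma_v\rangle\oplus B'$ for a Lagrangian $B'$ on the other qubits. A $g$-gate setting is split at all but at most $2g$ qubits.

\begin{proposition}[A hidden qubit]\label{prop:hidden}
Consider an algorithm that makes $k\ge1$ adaptive queries $B\mapsto M\cap B$, where each $B$ is a Lagrangian split at all but at most $2g$ qubits. Let $M$ be either
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item a uniformly random Lagrangian on $n$ qubits, or
\item a uniformly random Lagrangian on the qubits $[n]\setminus\{v\}$, where $v$ is uniformly random.
\end{enumerate}
The two acceptance probabilities differ by at most $C^k(n^{-1/2}+g/n)$, for an absolute constant $C$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
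For isotropic $M$, let $\rho_M$ be the maximally mixed state on a stabilizer code with unsigned group $M$ and uniformly random signs. In setting $B$, the outcome is uniform among those that agree with the signs on $M\cap B$. Given $M$, the signs of linearly independent elements are independent uniform bits, so they can be sampled as the elements are found. A tester with $k$ distinct settings can therefore be simulated with $k$ queries.

In case (i), $\rho_M$ is a pure stabilizer state. In case (ii), its largest eigenvalue is $1/2$, so $\FS(\rho_M)\le1/2$. Hence
\[
\tfrac13\le C^k(n^{-1/2}+g/n)\le3C^k\sqrt{(g+1)/n}.
\]
Together with $k\ge1$, this proves the first claim.

For the second claim, let the tester use $t=\mathrm{poly}(n)$ copies, and hide a random set of $h=\lceil5\log(tn)\rceil$ qubits. We compare $i$ hidden qubits with $i+1$ by disclosing $i$ of them. Given a query $B$, take its subspace acting trivially on the disclosed qubits and extend it to a Lagrangian $\tilde B$ on the rest. Then $\tilde B$ is split at all but at most $2g$ qubits, and $M\cap\tilde B$ determines $M\cap B$. Proposition~\ref{prop:hidden} on $n-i$ qubits now applies. In total, hiding $h$ qubits changes the acceptance probability by $O(hC^k(n^{-1/2}+n^{-\gamma}))$.

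Finally, replace the maximally mixed state of the hidden qubits by a Haar random pure state $\ket\varphi$. Any single-copy algorithm with $t$ copies distinguishes these with bias $O(t^22^{-h/2})=o(1)$ \cite{Har23}. A fixed state has fidelity above $1/2$ with $\ket\varphi$ with probability $2^{-(2^h-1)}$, and there are $2^{O(h^2)}$ stabilizer states on $h$ qubits. So $\FS(\varphi)\le1/2$ with probability $1-o(1)$. Tensoring with a stabilizer state does not increase $\FS$, because projecting part of a stabilizer state onto a stabilizer state leaves a subnormalized stabilizer state. The tester must thus reject these pure inputs, and $k=\Omega(\log n)$ follows.
\end{proof}

\subsection{Comparing transcripts}\label{sec:transcripts}
To prove Proposition~\ref{prop:hidden}, we may fix a deterministic algorithm. A \emph{transcript} is a sequence $\tau=(V_1,\dots,V_k)$ of answers $V_i=M\cap B_i$ produced by some isotropic $M$. It determines the queries $B_i$. Write $K_i=V_1+\dots+V_i$, $K=K_k$ and $d=\dim K$. Let $p_0(\tau)$ be the probability of $\tau$ in case (i), and let $p_v(\tau)$ be its probability in case (ii) with hidden qubit $v$. Since $\tau$ forces $K\subseteq M$, Fact~\ref{fact:symp} and \eqref{eq:ratio} give
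\begin{equation}\label{eq:crude}
p_0(\tau)\le w_n(d),\qquad p_v(\tau)\le2^dw_n(d).
\end{equation}

Call a qubit \emph{unseen} if all queries are split at it and all elements of $K$ act trivially on it. Let $u(\tau)$ be the fraction of unseen qubits.

\begin{lemma}[Total weight of transcripts]\label{lem:weights}
We have
\[
\sum_\tau4^dw_n(d)\le26^k\qquad\text{and}\qquad\sum_\tau w_n(d)\big(2^du(\tau)-1\big)_+\le\frac{26^k}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
Group the transcripts by their increments $d_i=\dim K_i-\dim K_{i-1}$. For fixed $(d_1,\dots,d_k)$, generate artificial answers as follows. At step $i$, draw $d_i$ independent uniform vectors from $B_i\cap K_{i-1}^\perp$, and answer with their span plus $B_i\cap K_{i-1}$. If the answers become inconsistent, let the remaining queries be $\cZ$.

By Fact~\ref{fact:symp}, the quotient $(B_i\cap K_{i-1}^\perp)/(B_i\cap K_{i-1})$ has dimension $n_i=n-\dim K_{i-1}$. A given $d_i$-dimensional subspace of it is spanned with probability $|\mathrm{GL}_{d_i}(\F)|\,2^{-n_id_i}\ge\frac14\,2^{d_i^2-n_id_i}$. The factors of $w_n(d)$ belonging to step $i$ multiply to at most $2^{-n_id_i+d_i(d_i-1)/2}$. Each transcript with these increments therefore satisfies
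\begin{equation}\label{eq:aux}
w_n(d)\le\Pr[\text{the artificial answers are }\tau]\cdot\prod_{i=1}^k4\cdot2^{-d_i(d_i+1)/2}.
\end{equation}
The first claim follows because $\sum_{s\ge0}4^{s+1}2^{-s(s+1)/2}<26$.

For the second, consider the qubits at which $B_i$ is split and $K_{i-1}$ is trivial. The space $B_i\cap K_{i-1}^\perp$ contains the single-qubit element of $B_i$ on each of them. Each drawn vector thus acts trivially on each of them independently with probability $1/2$. Consequently, in the artificial process the number of unseen qubits is stochastically dominated by $\mathrm{Bin}(n,2^{-d})$, where $d=\sum_id_i$. The variance of this distribution gives $\Ex(2^du-1)_+\le\sqrt{2^d/n}\le4^d/\sqrt n$. Now sum \eqref{eq:aux} as before.
\end{proof}

Set $D=(k+1)(d+k+1)+\lceil\log n\rceil$. Call $v$ \emph{exceptional} for $\tau$ if some query is not split at $v$, or if two queries with $\dim(B_i\cap B_j)\ge n-D$ have different letters at $v$. If $B_i$ and $B_j$ have different letters at $s$ qubits, their intersection acts trivially on those qubits and so has dimension at most $n-s$. Hence at most $2gk+k^2D$ qubits are exceptional.

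\begin{lemma}[Comparison]\label{lem:compare}
If $v$ is unseen and not exceptional for $\tau$, then
\[
p_v(\tau)\le2^dp_0(\tau)+\frac{10}n\,4^dw_n(d).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
If $v$ is neither unseen nor exceptional, then $K$ acts nontrivially on $v$, so $p_v(\tau)=0$. Apply \eqref{eq:crude} to the exceptional qubits and Lemma~\ref{lem:compare} to the remaining unseen ones. This gives
\[
\frac1n\sum_{v=1}^np_v(\tau)-p_0(\tau)\le w_n(d)\left[\big(2^du(\tau)-1\big)_++\frac{10\cdot4^d+2^d(2gk+k^2D)}n\right].
\]
The total variation distance is the sum over $\tau$ of the positive part of the left side. Since $D\le2^d((k+1)^2+\lceil\log n\rceil)$, Lemma~\ref{lem:weights} bounds it by
\[
26^k\left[\frac1{\sqrt n}+\frac{10+2gk+k^2((k+1)^2+\lceil\log n\rceil)}n\right]\le C^k\Big(\frac1{\sqrt n}+\frac gn\Big).\qedhere
\]
\end{proof}

\subsection{Switching letters with quadratic forms}\label{sec:switching}
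It remains to prove Lemma~\ref{lem:compare}. We work in the space $\F^{2m}$ of the $m=n-1$ qubits other than $v$. Let $\cQ$ be the vector space of functions $q:\F^{2m}\to\F$ such that
\[
q(x+y)=q(x)+q(y)+c(q)\,[x,y]\qquad\text{for all }x,y,
\]
for some constant $c(q)\in\F$. The map $c$ is a linear functional on $\cQ$. Its kernel consists of the linear functions $[x,\cdot]$. We call $q$ \emph{quadratic} if $c(q)=1$, an example being $q(a,b)=a\cdot b$.

For a Lagrangian $B$, let $\cQ(B)$ be the subspace of functions vanishing on $B$. Every $q\in\cQ$ is linear on each Lagrangian, so on the union of two Lagrangians it agrees with some linear function. Subtracting that function from a quadratic $q$ shows that $\cQ(B)\cap\cQ(\tilde B)$ contains a quadratic element. Its linear elements are the $[x,\cdot]$ with $x\in B\cap\tilde B$. Thus
\begin{equation}\label{eq:dimQ}
\dim\big(\cQ(B)\cap\cQ(\tilde B)\big)=\dim(B\cap\tilde B)+1,\qquad\dim\cQ(B)=m+1.
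\end{equation}

\begin{fact}[see \cite{Tay92}]\label{fact:quadric}
Of the $\prod_{i=1}^m(2^i+1)$ Lagrangians of $\F^{2m}$, a quadratic $q$ vanishes either on none or on exactly $\prod_{i=0}^{m-1}(2^i+1)$. This is a fraction of at most $2/(2^m+1)$.
\end{fact}

\begin{lemma}[Distant queries share no quadratic form]\label{lem:distant}
Let $B_1',\dots,B_k'\subseteq\F^{2m}$ be Lagrangians, and let $I\subseteq[k]$ satisfy $\dim(B_i'\cap B_j')\le m-D$ for all $i\in I$ and $j\notin I$. Let $\Lambda$ be a uniformly random Lagrangian containing a fixed isotropic space $K$ of dimension $d$, and put $H_i=\cQ(\Lambda)\cap\cQ(B_i')$. Then $\sum_{i\in I}H_i$ and $\sum_{j\notin I}H_j$ have a common quadratic element with probability at most $2^{(k+1)(d+k+1)-D}$.
\end{lemma}
\begin{proof}
Let $\hat K=\{[x,\cdot]:x\in K\}$. A common quadratic element gives $q_i\in H_i$ with $\sum_{i=1}^kq_i=0$ and $\sum_{i\in I}q_i\notin\hat K$. Partition $[k]$ into minimal nonempty sets whose $q_i$ sum to zero modulo $\hat K$. Some part $R$ meets both $I$ and its complement, since otherwise $\sum_{i\in I}q_i\in\hat K$. Write $|R|=r+1$. By minimality, any $r$ of the functions $(q_i)_{i\in R}$ are linearly independent modulo $\hat K$.

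We take a union bound over $R$ and over such tuples in $\prod_{i\in R}\cQ(B_i')$. By \eqref{eq:dimQ}, the space $\sum_{i\in R}\cQ(B_i')$ has dimension at least $m+1+D$. Hence at most $2^{d+r(m+1)-D}$ tuples have their sum in $\hat K$.

Fix such a tuple and $r$ of its functions. Their span has a basis in which all but possibly the last element are linear. Impose the vanishing of these basis elements on $\Lambda$ one at a time. A linear function $[x,\cdot]$ vanishes on $\Lambda$ exactly when $x\in\Lambda$. So before each step, $\Lambda$ is uniform among the Lagrangians containing some space $K'$ of dimension $s\le d+r-1$. A new linear condition holds with probability at most $1/(2^{m-s}+1)$. A quadratic function can vanish on $\Lambda$ only if it vanishes on $K'$. It then descends to $K'^\perp/K'$, and Fact~\ref{fact:quadric} bounds the probability by $2/(2^{m-s}+1)$.

Each of the $r$ steps thus contributes a factor of at most $2^{d+r-m}$. The total for one $R$ is at most $2^{d+r(d+r+1)-D}$, and there are at most $2^k$ choices of $R$.
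\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\sigma_i$ be the letter of $B_i$ at $v$, and let $B_i'$ be its part on the other qubits. Abbreviate $w'=w_{n-1}(d)$.

\emph{Step 1: a common description of both cases.}
Choose a uniformly random isotropic $N\subseteq\F^{2m}$ of dimension $m-1$. It lies in exactly three Lagrangians, which we label $\Lambda_X,\Lambda_Y,\Lambda_Z$ uniformly at random. By Fact~\ref{fact:symp}, there is a letter $f_i$ with $(B_i'\cap N^\perp)+N=\Lambda_{f_i}$. Any two of the three Lagrangians intersect in $N$, so
\begin{equation}\label{eq:f}
\Lambda_\sigma\cap B_i'=N\cap B_i'\quad\Longleftrightarrow\quad f_i\ne\sigma.
\end{equation}
For $\alpha\in\{X,Y,Z\}^k$, define
\[
G(\alpha)=\Pr\big[N\cap B_i'=V_i\text{ and }f_i\ne\alpha_i\text{ for all }i\big].
\]
This event forces $K\subseteq N\subseteq\Lambda_Z$, and $\Lambda_Z$ is a uniform Lagrangian. Hence $G(\alpha)\le w'$.

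By \eqref{eq:f}, the event for $\alpha=(Z,\dots,Z)$ says that $M=\Lambda_Z$ produces $\tau$ and that $K\subseteq N$. Given $\Lambda_Z$, the space $N$ is a uniform hyperplane in it. Using $p_v(\tau)\le w'$ and $2^m\ge n$, we get
\begin{equation}\label{eq:no}
G(Z,\dots,Z)=p_v(\tau)\,\frac{2^{m-d}-1}{2^m-1}\ge2^{-d}p_v(\tau)-\frac{w'}n.
\end{equation}

Next, attach the qubit $v$ by setting
\[
L=N\cup\{x+\sigma_v:\sigma\in\{X,Y,Z\},\ x\in\Lambda_\sigma\setminus N\}.
\]
The labels define a linear isomorphism from $N^\perp/N$ to the Pauli space $\F^2$ of qubit $v$. Every such isomorphism is symplectic, so $L$ is Lagrangian. Conversely, a Lagrangian not split at $v$ projects onto $\F^2$ with a kernel $N$ of dimension $n-2$, and it arises from exactly one labelled triple. Thus $L$ is uniform among the Lagrangians not split at $v$, which form a fraction $1-3/(2^n+1)$ of all Lagrangians. By \eqref{eq:f}, $f_i\ne\sigma_i$ implies $L\cap B_i=N\cap B_i'$. Therefore
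\begin{equation}\label{eq:yes}
p_0(\tau)\ge\Big(1-\frac3{2^n+1}\Big)G(\sigma_1,\dots,\sigma_k)\ge G(\sigma_1,\dots,\sigma_k)-\frac{3w'}n.
\end{equation}

\emph{Step 2: switching.}
Let $I=\{i:\sigma_i=\sigma\}$ for some letter $\sigma$. Let $\alpha'$ be obtained from $\alpha$ by applying one transposition of $\{X,Y,Z\}$ to all coordinates in $I$. We claim that
\begin{equation}\label{eq:switch}
|G(\alpha)-G(\alpha')|\le\frac{3w'}n.
\end{equation}
The definition of $G$ is symmetric in the three labels, so we may assume that the transposition exchanges $X$ and $Y$.

Generate the labelled triple by choosing a uniform Lagrangian $\Lambda$ and a uniform $y\notin\Lambda$, and setting
\[
\Lambda_Z=\Lambda,\qquad N=\Lambda\cap y^\perp,\qquad\Lambda_X=N+\langle y\rangle.
\]
Let $\chi$ be the linear functional $q\mapsto q(y)$ on $\cQ(\Lambda)$. Its restriction to the linear functions encodes $y$ modulo $\Lambda$, and is uniform among the nonzero possibilities. For quadratic $q\in\cQ(\Lambda)$ and $\lambda\in\Lambda$ we have $q(y+\lambda)=q(y)+[y,\lambda]$, so the remaining bit of $\chi$ is uniform too. Hence, given $\Lambda$, the functional $\chi$ is uniform on $\cQ(\Lambda)^*\setminus\{0,c\}$.

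The restriction of $\chi$ to $H_i=\cQ(\Lambda)\cap\cQ(B_i')$ determines both $N\cap B_i'$ and $f_i$. Indeed,
\[
N\cap B_i'=\{x\in\Lambda\cap B_i':\chi([x,\cdot])=0\},
\]
and by \eqref{eq:f} this also decides whether $f_i=Z$. If $f_i\ne Z$, then $y\in(\Lambda\cap B_i')^\perp$, so $y=\lambda+\beta$ with $\lambda\in\Lambda$ and $\beta\in B_i'$. The vector $\beta$ lies in $\Lambda_{f_i}\setminus N$. Thus $f_i=X$ exactly when $\lambda\in N$, that is, when $[\lambda,\beta]=0$. Finally, $[\lambda,\beta]=q(y)=\chi(q)$ for every quadratic $q\in H_i$. It follows that adding $c$ to $\chi$ on $H_i$ preserves $N\cap B_i'$ and applies the transposition of $X$ and $Y$ to $f_i$.

Only Lagrangians $\Lambda\supseteq K$ contribute to $G$, and they have total probability $w'$. Condition on $\Lambda\supseteq K$. Since $v$ is not exceptional, $\dim(B_i'\cap B_j')\le n-D-1=m-D$ for $i\in I$ and $j\notin I$. By Lemma~\ref{lem:distant}, except with probability $1/n$, the functional $c$ vanishes on the intersection of $\sum_{i\in I}H_i$ and $\sum_{j\notin I}H_j$. For such $\Lambda$ there is a functional $\psi\in\cQ(\Lambda)^*$ that equals $c$ on the first space and $0$ on the second. The shift $\chi\mapsto\chi+\psi$ exchanges the conditions on $\chi$ that define $G(\alpha)$ and $G(\alpha')$. It moves the uniform distribution on $\cQ(\Lambda)^*\setminus\{0,c\}$ by at most $2/(2^n-2)\le2/n$ in total variation. This proves \eqref{eq:switch}.

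\emph{Step 3: conclusion.}
Two switches turn $(\sigma_1,\dots,\sigma_k)$ into $(Z,\dots,Z)$. Combining \eqref{eq:no}, \eqref{eq:yes} and \eqref{eq:switch} gives $2^{-d}p_v(\tau)\le p_0(\tau)+10w'/n$. The lemma follows from \eqref{eq:ratio}.
\end{proof}

\subsection{On non-adaptive testers}\label{sec:nonadaptive}
The tester of \cite{HH25} is non-adaptive, whereas ours is not. With few entangling gates this is unavoidable. The reason is the GHZ obstruction that Cho and Kim \cite{CK26} observed for learning with shallow random circuits.

\begin{proposition}
For $\epsilon\le\sin^2(\pi/8)$, a non-adaptive tester with $g$-gate settings needs at least $\frac13(3/2)^{n-2g}$ copies, even for pure inputs.
\end{proposition}
\begin{proof}
The state $(\ket{0^n}+e^{i\theta}\ket{1^n})/\sqrt2$ is Clifford equivalent to $\frac1{\sqrt2}(\ket0+e^{i\theta}\ket1)\ket{0^{n-1}}$. It is a stabilizer state for $\theta=0$ and has stabilizer fidelity $\cos^2(\pi/8)$ for $\theta=\pi/4$. Rotate each qubit by an independent uniform single-qubit Clifford gate, the same in every copy. If a setting measures some qubit along its rotated $Z$ axis, its outcome distribution does not depend on $\theta$. A fixed setting is split at $n-2g$ or more qubits, so it avoids this with probability at most $(2/3)^{n-2g}$. With $t$ copies, the two cases are therefore distinguished with bias at most $t(2/3)^{n-2g}$, and this must be at least $1/3$.
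\end{proof}

\end{document}
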